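# On the approximation ratio of the optimal stable roommates problem for every class of costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Teo and Sethuraman approximated the minimum cost stable roommates matching within a factor of two when each person's costs are U-shaped along the preference list. We allow an arbitrary set Γ of non-negative cost sequences, and obtain in polynomial time a ratio α(Γ) ∈ [1, ∞] given by a maximization with three linear side conditions. If Γ contains a sequence of length at least three, no smaller constant is attainable unless vertex cover can be approximated within a constant below two. This lower bound uses incomplete lists. It also holds for complete lists if Γ is closed under repeating the last entry. We extend the algorithm, with a closed-form guarantee, to many-to-many markets with quotas or matroid constraints.

*Keywords:* Stable matching; Approximation algorithm; Hardness of approximation; Choice function

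## 1. Introduction

Let $H=(V,E)$ be a graph without isolated vertices. Its vertices are persons, and each person ranks the incident edges in strict order. The lists are *complete* if $H$ is complete. An edge outside a matching *blocks* it if each of its ends is unmatched or prefers that edge to its present one. A matching without a blocking edge is *stable* [9]. Irving [14] showed how to find a stable matching, if there is one, in polynomial time. In the *optimal* stable roommates problem, person $i$ has a rational cost $c(i,e)\ge 0$ for each incident edge $e$, and we seek a stable matching $M$ minimizing
$$\operatorname{cost}(M)=\sum_{e=ij\in M}\bigl(c(i,e)+c(j,e)\bigr).$$

Feder [5,6] proved that this is NP-hard already when costs are ranks, and tied the approximability of that case to vertex cover. He, and also Gusfield and Pitt [12], obtained the factor two for costs that increase down each list. Teo and Sethuraman [21,22] obtained it by linear programming for *U-shaped* costs, which first fall and then rise. Theorem 3 of [22] gives this guarantee for a cutting plane heuristic, without a bound on the number of cuts.

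Later work treats special cases. Cseh, Irving and Manlove [3] obtained the ratios $9/7$, $11/7$ and $13/7$ for rank costs on lists of length at most 3, 4 and 5. Farczadi and Guričanová [4] obtained the factor two for general weights when nobody has more than two stable partners. Cheng and Rosenbaum [2] gave an exact parameterized algorithm. For many-to-many markets, Fleiner [8] and Karzanov [15] studied feasibility, and Glitzner and Manlove [10] gave integer programs for optimization.

These results leave open how the best ratio depends on the shape of the costs. Call the sequence of a person's costs, from first choice to last, a *profile*, and let Γ be the set of permitted profiles. Our contributions are as follows.

- For every Γ, we give a polynomial algorithm with an explicit ratio α(Γ), possibly infinite (Theorem 4). For U-shaped costs α(Γ) ≤ 2. The factor two persists whenever no cost exceeds the sum of an earlier and a later cost on the same list.
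- For every Γ containing a profile of length at least three, any constant ratio below α(Γ) yields a constant ratio below two for vertex cover (Theorem 5). The same holds for complete lists if Γ is closed under repeating the last entry.
- We extend the algorithm to substitutable, size-monotone choice functions that are compatible with a ranking, such as quotas and matroid constraints (Theorem 9). The ratio is again at most two for U-shaped costs.

Approximating vertex cover within a constant below two is NP-hard under the Unique Games Conjecture [16], and unconditionally according to a recent preprint [19]. Our proofs use neither result. With either one, Theorems 4 and 5 determine the approximation threshold of every class of profiles, since lists of length at most two are solvable exactly [3].

Several of our tools are known. The lattice of Section 2 is due to Alkan [1] and Fleiner [7], and symmetric forms of it appear in [15,22]. The link with 2-SAT goes back to Feder [5]. Rounding a half-integral optimum towards a feasible solution is the method of Hochbaum, Megiddo, Naor and Tamir [13]. Encoding the edges of a graph as potential blocking pairs is also standard [3,5]. What we add is the formula for α(Γ), the reduction that matches it for every Γ, and the many-to-many guarantee. The outcome is similar in spirit to that of Kumar et al. [17] for strict constraint satisfaction problems.

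## 2. Formulation of the problem

Let Γ be a non-empty, possibly infinite, set of profiles. A *Γ-instance* is an instance in which every person's profile belongs to Γ.

A *type* is a tuple $(f,p,q,r)$, where $f=(f_1,\dots,f_d)\in\Gamma$ and $d\ge p\ge q\ge r\ge1$. It describes a person with three possible partners, in positions $p$, $q$ and $r$ of the list. A *family* $T$ is a finite non-empty multiset of types. We call it *balanced* if
$$\#\{p>q\}=\#\{q>r\},\tag{1}$$
$$\sum(p+r)\le\sum(d+1),\tag{2}$$
$$\sum 2q\le\sum(d+1),\tag{3}$$
where counts and sums run over $T$. Put
$$\mu(T)=\sum 2f_q,\qquad \lambda(T)=\sum(f_p+f_r),\qquad \alpha(\Gamma)=\sup_{T\text{ balanced}}\frac{\mu(T)}{\lambda(T)}.$$
We read $0/0$ as 1, and a positive number divided by 0 as ∞. The single type $(f,1,1,1)$ is balanced, so α(Γ) ≥ 1. For finite Γ, computing α(Γ) is a linear-fractional program.

There is often a closed form. Let β(Γ) be the supremum of 1 and all the numbers
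$$\frac{2y}{x+z}\qquad\text{and}\qquad\frac{2(y+x')}{x+y+x'+y'},\tag{4}$$
where $(x,y,z)$, $(x,y)$ and $(x',y')$ range independently over subsequences of members of Γ. Call Γ *closed* if it is closed under taking non-empty subsequences, or under repeating the last entry.

**Lemma 1.** *Every family satisfying (1) has $\mu(T)/\lambda(T)\le\beta(\Gamma)$. Hence $\alpha(\Gamma)\le\beta(\Gamma)$. Equality holds if Γ is closed.*

**Proof.** By (1), there are as many types with $p=q>r$ as with $p>q=r$. Pair them up, and let every other type form a group by itself. A type with $p=q=r$ has ratio 1. A type with $p>q>r$ has a ratio of the first form in (4), and a pair has a ratio of the second form. Summing over the groups gives the bound.

Conversely, each number in (4) is the ratio of such a group, and the group satisfies (1). It satisfies (2) and (3) with equality if its profiles are replaced by the subsequences in question. It also satisfies them if its profiles are lengthened until $d\ge 2p$. □

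We describe stable matchings through choice functions, so that Section 5 can use the same algorithm. Let $E_i$ be the set of edges at $i$. From any $S\subseteq E_i$, person $i$ chooses $C_i(S)\subseteq S$ and rejects $R_i(S)=S\setminus C_i(S)$. For $S\subseteq S'$ we assume
$$R_i(S)\subseteq R_i(S')\quad\text{(substitutability)},\qquad |C_i(S)|\le|C_i(S')|\quad\text{(size monotonicity)}.$$
If $C_i(S')\subseteq S\subseteq S'$, the first condition gives $C_i(S')\subseteq C_i(S)$, and the second then gives $C_i(S)=C_i(S')$. We call this property *consistency*.

For $M\subseteq E$ write $M_i=M\cap E_i$. The set $M$ is *stable* if $C_i(M_i)=M_i$ for all $i$, and no edge $e=ij\notin M$ lies in both $C_i(M_i+e)$ and $C_j(M_j+e)$. In the roommates problem, $C_i(S)$ consists of the best edge of $S$ when $S\ne\emptyset$, and this is the usual definition.

An *arc* is a pair $a=(i,e)$ with $e\in E_i$. If $e=ij$, its reverse is $\bar a=(j,e)$. Let $D$ be the set of arcs. For $Y\subseteq D$, let $Y_i=\{e:(i,e)\in Y\}$, viewed as the set of offers to $i$. Let $C(Y)$ and $R(Y)$ be the sets of chosen and rejected arcs. Define
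$$F(Y)=\{a:\bar a\notin R(Y)\},\qquad L=\{Y:F^2(Y)=Y\},$$
$$g(Y)=\sum_{a\in C(Y)}c(a)+\sum_{a\in C(F(Y))}c(a).$$
The map $F$ reverses inclusion, so $F^2$ preserves it. In the roommates problem, $L$ encodes the stable marriages of the bipartite double cover of $H$. The next two lemmas are known in substance [1,7]; we include their proofs.

**Lemma 2.**

(a) *$L$ has a least member $Y^-$ and a greatest member $Y^+$. If $Y^-\subseteq Y\subseteq Y^+$, then $|F^2(Y)|=|Y|$ and $|C_i(Y_i)|=|C_i(Y^-_i)|$ for all $i$.*

(b) *$L$ is closed under union and intersection, and $F$ is an involution of $L$ that interchanges these operations.*

(c) *If $Y\in L$, then $a\in C(Y)$ if and only if $\bar a\in C(F(Y))$.*

(d) *If $Y,Z\in L$, then $g(Y\cup Z)+g(Y\cap Z)=g(Y)+g(Z)$.*

**Proof.** Iterating $F^2$ from $\emptyset$ and from $D$ gives $Y^-$ and $Y^+$ in at most $|D|$ steps. We have $|F(Y)|=|D|-|Y|+|C(Y)|$. For $Y\subseteq Z$, size monotonicity therefore gives
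$$|F^2(Z)|-|F^2(Y)|\le|F(Y)|-|F(Z)|\le|Z|-|Y|.\tag{5}$$
Applying (5) to $Y^-\subseteq Y$ and to $Y\subseteq Y^+$ shows that $|F^2(Y)|=|Y|$. For $Y^-\subseteq Y^+$, equality holds throughout (5), so $|C(Y^-)|=|C(Y^+)|$. Size monotonicity yields the rest of (a).

For $Y,Z\in L$ we have $F^2(Y\cup Z)\supseteq Y\cup Z$ and $F^2(Y\cap Z)\subseteq Y\cap Z$. Both are equalities by (a). Since $F$ is an order-reversing involution of $L$, (b) follows.

An arc $a$ lies in $C(Y)$ exactly when $a\in Y$ and $\bar a\in F(Y)$, which gives (c). Finally, indicator functions satisfy
$$\chi_{C(Y)}(a)=\chi_Y(a)+\chi_{F(Y)}(\bar a)-1.$$
Together with (b), this gives (d). □

**Lemma 3.** *A set $M\subseteq E$ is stable if and only if some $Y$ with $F(Y)=Y$ satisfies $M_i=C_i(Y_i)$ for all $i$. In that case $g(Y)=2\operatorname{cost}(M)$.*

**Proof.** Suppose $F(Y)=Y$. By Lemma 2(c), the sets $C_i(Y_i)$ define an edge set $M$, and consistency gives $C_i(M_i)=M_i$. Let $e=ij\notin M$. If $(j,e)\notin Y$, then $(i,e)\in R(Y)\subseteq Y$. So we may assume $e\in Y_i$. Consistency gives $C_i(M_i+e)=M_i$, and $e$ does not block.

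Conversely, let $M$ be stable. Put into $Y$ both arcs of every edge of $M$. For each $e\notin M$, add exactly one arc $(i,e)$ with $e\notin C_i(M_i+e)$. Substitutability gives $C_i(Y_i)\subseteq M_i$, and consistency gives equality. Thus $R(Y)$ consists of the added arcs, and $F(Y)=Y$. The formula for $g(Y)$ is immediate. □

## 3. Median rounding

The algorithm combines an optimal member of $L$ with an arbitrary feasible solution.

*Step 1.* Compute a description of $L$.

*Step 2.* Find $Z$ with $F(Z)=Z$. If none exists, report that there is no stable solution.

*Step 3.* Find a minimizer $A$ of $g$ over $L$ such that $A\subseteq F(A)$.

*Step 4.* Put $B=A\cup(Z\cap F(A))$, and return the set $M$ with $M_i=C_i(B_i)$.

**Theorem 4.** *On a Γ-instance of the roommates problem, the algorithm runs in polynomial time and finds a stable matching whenever one exists. If $\alpha(\Gamma)<\infty$, the cost of this matching is at most α(Γ) times the optimum.*

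The algorithm does not need to know Γ. Sections 3.1–3.3, and the first paragraph of Section 3.4, apply to all choice functions of Section 2, given by oracles.

### 3.1. Describing the lattice

Let $W=Y^+\setminus Y^-$. For $a\in W$, let $J(a)$ be the least member of $L$ containing $a$. To compute it, start with $Y=Y^-+a$, and replace $Y$ by $Y\cup F^2(Y)$ until it stops growing. The set stays inside every member of $L$ that contains $a$, including $Y^+$. At the end $F^2(Y)\subseteq Y$, so $Y\in L$ by Lemma 2(a).

By Lemma 2(b), the members of $L$ are exactly the sets $Y$ between $Y^-$ and $Y^+$ that contain $J(a)$ for every $a\in Y\cap W$. The greatest member avoiding $a\in W$ is
$$J'(a)=Y^-\cup\bigcup\{J(b):b\in W,\ a\notin J(b)\}.$$

### 3.2. Testing feasibility

Each $Y\in L$ is the union of $Y^-$ and the sets $J(a)$ with $a\in Y\cap W$. It is also the intersection of $Y^+$ and the sets $J'(a)$ with $a\in W\setminus Y$. Hence
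$$F(Y)=Y^+\cap\bigcap_{a\in Y\cap W}F(J(a))=Y^-\cup\bigcup_{a\in W\setminus Y}F(J'(a)).$$
For $a\in W$, let the Boolean variable $y_a$ mean $a\in Y$. For $a,b\in W$, impose the clauses

- $\neg y_a\vee y_b$ if $b\in J(a)$;
- $\neg y_a\vee\neg y_b$ if $b\notin F(J(a))$;
- $y_a\vee y_b$ if $b\in F(J'(a))$.

The first group says that $Y\in L$. Given this, the second says that $Y\subseteq F(Y)$, and the third that $F(Y)\subseteq Y$. Step 2 is therefore an instance of 2-SAT.

### 3.3. Solving the relaxation

Partition $W$ into classes $Q$ on which $J$ takes a constant value $J(Q)$. Each $J(Q)\setminus Q$ belongs to $L$. Put $w(Q)=g(J(Q))-g(J(Q)\setminus Q)$. Then
$$g(Y)=g(Y^-)+\sum_{Q\subseteq Y}w(Q)\qquad(Y\in L).$$
This follows by induction: choose $Q\subseteq Y$ with $J(Q)$ maximal, and apply Lemma 2(d) to $Y\setminus Q$ and $J(Q)$.

Minimizing $g$ is thus a minimum weight closure problem, which one minimum cut solves [20]. Let $A_0$ be a minimizer. Then $F(A_0)$ is one too, and by Lemma 2(d) so is $A=A_0\cap F(A_0)$. Moreover, $F(A)=A_0\cup F(A_0)\supseteq A$.

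### 3.4. Rounding

By Lemma 2(b), $B\in L$ and
$$F(B)=F(A)\cap(Z\cup A)=B.$$
So $M$ is stable by Lemma 3. Writing OPT for the optimal cost, we also have
$$A\subseteq B\subseteq F(A),\qquad g(A)\le2\,\mathrm{OPT}.\tag{6}$$

**Proof of Theorem 4.** Only the cost remains to be bounded. Let $V^*$ be the set of persons matched by $M$; we may assume it is non-empty. By Lemma 2(a), exactly these persons choose an edge from each of $A$, $B$ and $F(A)$. Let $p_i$, $q_i$ and $r_i$ be the positions of the three chosen edges on the list of $i$, and let $d_i$ be its length. By (6), $p_i\ge q_i\ge r_i$. This gives a family $T$ with
$$\mu(T)=2\operatorname{cost}(M),\qquad\lambda(T)=g(A).$$
It suffices to show that $T$ is balanced.

For $ij\in M$, Lemma 2(c) shows that $p_i=q_i$ if and only if $q_j=r_j$. Hence $\#\{p=q\}=\#\{q=r\}$, which is equivalent to (1).

Suppose $i\in V^*$ ranks $e=ij$ strictly above position $r_i$. Then $(i,e)\notin F(A)$, so $(j,e)\in R(A)$. Therefore $j\in V^*$, and $j$ ranks $e$ strictly below position $p_j$. Reversal of arcs is injective, so
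$$\sum_{i\in V^*}(r_i-1)\le\sum_{j\in V^*}(d_j-p_j).$$
This is (2). The same argument with $B=F(B)$ in place of $A$ gives (3). □

## 4. Limits of approximation

**Theorem 5.** *Let Γ contain a profile of length at least three, and let $1\le\rho<\alpha(\Gamma)$ be a constant. Suppose a polynomial algorithm finds a stable matching of cost at most $\rho\cdot\mathrm{OPT}$ in every solvable Γ-instance. Then vertex cover has a polynomial $(2-\varepsilon)$-approximation for some constant $\varepsilon>0$.*

*If Γ is closed under repeating the last entry, it suffices that the algorithm handles complete lists.*

Fix a balanced family $T$ with $\mu(T)>\rho\lambda(T)$, and a profile $\gamma\in\Gamma$ of length $\delta\ge3$. Some type in $T$ has $p>r$. By (1), both $p>q$ and $q>r$ occur in $T$.

We first realize $T$ by a marriage instance with one expensive and two cheap stable matchings. That instance may have many other stable matchings. We control them by arranging copies of it in a long ring, so that any departure from the expensive matching must travel around the whole ring. It can then be detected at one place, at negligible cost.

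### 4.1. Two standard facts

**Lemma 6.** *Let $0<\eta<1/2$ be a constant. Suppose a polynomial algorithm finds an independent set of size at least $\eta N$ in every $N$-vertex graph that has a perfect matching and an independent set of size at least $(1/2-\eta)N$. Then vertex cover can be approximated within a constant below two.*

**Proof.** By the theorem of Nemhauser and Trotter [18], it suffices to approximate vertex cover on graphs $G_0$ with $n$ vertices and fractional cover number $n/2$. The minimum cover size $\tau$ of such a graph is at least $n/2$. By duality, $G_0$ has a fractional perfect matching. By Birkhoff's theorem, there is then a permutation $\pi$ of the vertices with $v$ adjacent to $\pi(v)$ for all $v$.

Replace each vertex $v$ by two non-adjacent twins $v',v''$. The edges $v'\pi(v)''$ form a perfect matching of the new graph. If $\tau\le(1/2+\eta)n$, the algorithm finds an independent set of size at least $2\eta n$ in it. The projection of this set to $G_0$ has size at least $\eta n$, and its complement is a cover of size at most $(2-2\eta)\tau$. If $\tau>(1/2+\eta)n$, every cover has size at most $2\tau/(1+2\eta)$. □

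**Lemma 7** (cf. [11]). *Let $M$ and $M^*$ be stable matchings, with $M^*$ perfect. Then $M$ is perfect, and on each edge of $M\mathbin{\triangle}M^*$ one end prefers $M$ and the other prefers $M^*$.*

**Proof.** Let $S^+$ be the set of persons who strictly prefer $M$, and $S^-$ the set of those who strictly prefer $M^*$. Stability of $M^*$ implies that $M$ maps $S^+$ injectively into $S^-$. Stability of $M$ implies that $M^*$ maps $S^-$ injectively into $S^+$. Both maps are therefore bijections. □

### 4.2. Realizing a balanced family

**Lemma 8.** *There is a bipartite Γ-instance $H_0$ with perfect stable matchings $M^1,M^0,M^2$ such that:*

(a) *along the sequence $M^1,M^0,M^2$, every man weakly improves and every woman weakly worsens;*

(b) *$M^1\setminus M^0$ and $M^2\setminus M^0$ are non-empty and disjoint;*

(c) *$M^0$ has cost $\mu$, and $M^1$ and $M^2$ both have cost $\lambda$, where $\mu>\rho\lambda$.*

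**Proof.** Create a man and a woman with profile $f$ for each type $(f,p,q,r)$ in $T$. In the *states* $1,0,2$, the man is to receive positions $p,q,r$ respectively, and the woman positions $r,q,p$. We form edges by pairing the places on the men's lists with the places on the women's lists.

Label each place by the set of states in which it is to be used. The possible non-empty labels are
$$\{1\},\quad\{0\},\quad\{2\},\quad\{1,0\},\quad\{0,2\},\quad\{1,0,2\}.$$
By (1), each occurs equally often on the two sides. Pair places with equal non-empty labels. This defines three perfect matchings satisfying (a) and (b), with costs $\lambda(T),\mu(T),\lambda(T)$.

None of these edges blocks. Indeed, its label is an interval in the order $1,0,2$. In a later state its man has a better partner, and in an earlier state its woman does.

The *level* of an unused place is the number of states in which its owner prefers it to the assigned position. Let $n_h$ be the number of unused places of level $h$ on one side; it is the same for both sides. Then
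$$n_3=\sum(r-1),\qquad n_2+n_3=\sum(q-1)-\#\{q>r\},$$
$$n_0=\sum(d-p),\qquad n_0+n_1=\sum(d-q)-\#\{p>q\}.$$
Conditions (1)–(3) give $n_3\le n_0$ and $n_2+n_3\le n_0+n_1$.

Pair the men's unused places, in decreasing order of level, with the women's unused places, in increasing order of level. By the two inequalities, a place of level 3 on either side meets level 0, and a place of level 2 meets level at most 1. Thus paired levels sum to at most 3. A man desires his place in an initial segment of the states $1,0,2$, and a woman desires hers in a final segment. These segments are disjoint, so the edge never blocks.

It remains to remove parallel edges. Number the edges $1,\dots,s$, and take $s$ copies of each person, indexed modulo $s$. Let edge $h$ join copy $t$ of its man to copy $t+h$ of its woman, for every $t$, in the same places as before. The resulting graph is simple. The three matchings lift to stable matchings, and their costs are multiplied by $s$. □

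### 4.3. The reduction

Let $G$ be an $N$-vertex graph with a perfect matching $P$, and put $k=N^2$. Constants in the $O$-notation depend only on $H_0$, $\gamma$ and $\rho$.

*Rings.* At most one end of an edge of $H_0$ strictly prefers that edge to its partner in $M^0$. If one does, call the edge *directed*, call that end its *head*, and call the other end its *tail*. By Lemma 8, every edge of $M^1\setminus M^0$ or $M^2\setminus M^0$ is directed. Moreover, its tail has a better partner in each of the other two states.

A *ring* consists of copies $(i,t)$ of the persons of $H_0$, for $t=0,\dots,k-1$. A directed edge with tail $i$ and head $j$ gives the edges from $(i,t)$ to $(j,t+1\bmod k)$. Every other edge $ij$ gives the edges between $(i,t)$ and $(j,t)$. Places and costs are inherited. The three states lift to stable matchings of costs $k\lambda$, $k\mu$ and $k\lambda$. The *seam* consists of the directed edges from index $k-1$ to index 0.

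Take one ring for each edge $uv\in P$, with its ends ordered arbitrarily. Let $u$ *own* the seam edges coming from $M^1\setminus M^0$, and let $v$ own those coming from $M^2\setminus M^0$. Each vertex of $G$ owns at least one edge and at most $O(1)$ edges. Delete all other seam edges, leaving their places vacant. None of the three states uses a deleted edge.

*Paths and links.* Consider each edge $uu'$ of $G$, including those in $P$. For each pair of seam edges $e,e'$ owned by $u,u'$ respectively, create two new persons, a *port* of $e$ and a port of $e'$. Join them by an edge, called a *link*.

Suppose an owned edge $e$ has head $j$, tail $i$ and ports $x_1,\dots,x_h$. Here $h\ge1$, since $G$ has no isolated vertex. Using new persons $y_1,\dots,y_h$, replace $e$ by the path
$$j=y_0,\ x_1,\ y_1,\ \dots,\ x_h,\ y_h,\ x_{h+1}=i.$$
Its end edges take the places of $e$ on the lists of $j$ and $i$. For $1\le s\le h$, the new lists are, best first,
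$$x_s:\quad y_s,\ \text{the linked port},\ y_{s-1};\qquad\qquad y_s:\quad x_{s+1},\ x_s.$$
Give these persons the profile $\gamma$, leaving their remaining places vacant.

The path is *off* if it is matched by the edges $x_sy_s$, $1\le s\le h$. It is *on* if it is matched by the edges $y_{s-1}x_s$, $1\le s\le h+1$.

*Fillers.* The number of vacant places is even, because the persons so far come in pairs with equal profile lengths and each edge fills two places. Pair up the vacant places. For each pair, take a fresh copy of $K_{\delta,\delta}$ in which everyone has profile $\gamma$ and some perfect matching consists of mutual first choices. Delete one edge outside that matching, and join the two freed places to the two vacant ones.

Mutual first choices are matched in every stable matching. Consequently, no other edge at a filler is used in a stable matching, and none blocks once the fillers have their first choices.

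We have built a Γ-instance on a simple graph in polynomial time. It has $O(N^2)$ persons outside the rings.

**Claim A.** *Every independent set $I$ of $G$ gives a perfect stable matching of cost at most*
$$k\lambda|I|+k\mu(N/2-|I|)+O(N^2).$$

**Proof.** Put the ring of $uv\in P$ in state 1 if $u\in I$, in state 2 if $v\in I$, and in state 0 otherwise. Turn a path on exactly when its owner is in $I$. Give the fillers their first choices. Every ring person receives the position prescribed by the state. This gives the cost bound and shows that no ring edge blocks.

On a path that is on, each of $y_1,\dots,y_h$ has its first choice, so no edge of the path blocks. On a path that is off, every port has its first choice. This leaves only the edge $y_hi$, and the tail $i$ has a better partner. Finally, a link blocks only if both of its paths are on, which independence excludes. □

### 4.4. Recovering an independent set

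**Claim B.** *From any stable matching $M$, one can find in polynomial time an independent set $I(M)$ of $G$ with*
$$\operatorname{cost}(M)\ge k\mu\bigl(N/2-|I(M)|\bigr).$$

**Proof.** Let $M^*$ be the matching of Claim A for $I=\emptyset$. By Lemma 7, $M$ is perfect and uses no edge whose two ends both prefer their partners in $M^*$. In particular, $M$ uses no link, and each ring edge in $M\setminus M^*$ is directed. The inner persons of a path are all matched along the path, so every path is on or off.

Let $I(M)$ be the set of vertices that own a path that is on. If two of them were adjacent, some link would join two ports matched to their third choices, and would block. So $I(M)$ is independent.

Consider a ring all of whose paths are off. If it is not in state 0, it contains an alternating cycle of $M\mathbin{\triangle}M^*$ consisting of ring edges outside the seam. By Lemma 7, the persons on the cycle alternately prefer $M^*$ and $M$. We can therefore traverse the cycle so that every edge of $M$ goes from its tail to its head. Each edge of $M$ then increases the integer index $t$ by one, while each edge of $M^*$ preserves it. This is impossible on a cycle.

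Hence at least $N/2-|I(M)|$ rings are in state 0. Each costs $k\mu$, and all other costs are non-negative. □

**Proof of Theorem 5.** Put
$$\eta=\frac{\mu-\rho\lambda}{2\mu(\rho+2)}.$$
Suppose $G$ has an independent set of size at least $(1/2-\eta)N$. An independent set has size at most $N/2$, so Claim A gives
$$\mathrm{OPT}\le k\bigl(\lambda N/2+\mu\eta N+O(1)\bigr).$$
If $\operatorname{cost}(M)\le\rho\cdot\mathrm{OPT}$, Claim B yields
$$|I(M)|\ge\frac{\mu-\rho\lambda}{2\mu}N-\rho\eta N-O(1)=2\eta N-O(1).$$
This is at least $\eta N$ once $N$ exceeds a constant, and smaller graphs can be handled by enumeration. Lemma 6 proves the first assertion.

For the second, append all missing persons to the end of each list, repeating its last cost. The matchings of Claim A are perfect, so they remain stable. Both ends of an appended edge prefer $M^*$, so by Lemma 7 no stable matching uses it. The proof of Claim B is unchanged. □

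## 5. Applications

Table 1 evaluates α(Γ) for several classes. The first five are closed under both operations of Section 2. Their values follow from (4), and the lower bound of Theorem 5 holds for them with complete lists. In the table, $(x,y,z)$ is any subsequence of a profile, "U-shaped" means $y\le\max(x,z)$, and $K\ge1$ is rational.

**Table 1.** Values of α(Γ)

| Permitted profiles | α(Γ) | Extremal profile |
|---|---|---|
| U-shaped | $2$ | $(0,1,1)$ |
| U-shaped, with costs in $[1,K]$ | $2K/(K+1)$ | $(1,K,K)$ |
| $y\le x+z$ | $2$ | $(0,1,1)$ |
| $y\le K(x+z)$ | $2K$ | $(0,K,1)$ |
| Arbitrary, with costs in $[1,K]$ | $K$ | $(1,K,1)$ |
| Only $(1,1,K,1)$ | $(3K+1)/4$ | $(1,1,K,1)$ |

The second ratio in (4) never exceeds two. Hence a closed class has α(Γ) ≤ 2 exactly when all its profiles satisfy $y\le x+z$. Subject to the hardness of vertex cover, this is the precise extent of the factor two of [22] among closed classes.

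The last row shows that the side conditions matter, since there $\beta(\Gamma)=K$. By (3), at most three quarters of the types can have $q=3$, which gives $\alpha(\Gamma)\le(3K+1)/4$. Three types with $(p,q,r)=(4,3,1)$ and one with $(1,1,1)$ attain this value.

Similarly, the single profile $(0,1,1)$ has α = 2. Cseh, Irving and Manlove [3] asked whether general weights on short lists admit a ratio below two. By Theorem 5, already for lists of length three this would require such a ratio for vertex cover.

We turn to markets in which a person may have several partners. A ranking of $E_i$ is *compatible* with $C_i$ if $e$ is ranked above $e'$ whenever
$$C_i(S+e)=C_i(S)+e-e',\qquad e\notin S,\quad e'\in C_i(S).$$
This holds when $i$ takes the best edges up to a quota. It also holds when $i$ chooses greedily in a matroid, since $e'$ is then the worst element of a circuit containing $e$. Both rules are substitutable and size-monotone [7].

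**Theorem 9.** *Suppose each person has a substitutable, size-monotone choice function, given by an oracle, and a compatible ranking whose cost profile lies in Γ. Then the algorithm of Section 3 finds a stable edge set in polynomial time whenever one exists. If $\beta(\Gamma)<\infty$, its cost is at most β(Γ) times the optimum. In particular, the ratio is at most two for U-shaped costs.*

**Proof.** We first establish an exchange property. Let $S\subseteq S'\subseteq E_i$ with $|C_i(S)|=|C_i(S')|$. Write $C_i(S')\setminus C_i(S)=\{e_1,\dots,e_h\}$, and put
$$S_t=C_i(S)\cup\{e_1,\dots,e_t\}\qquad(0\le t\le h).$$
Consistency gives $C_i(S_0)=C_i(S)$. By size monotonicity, all the sets $C_i(S_t)$ have the same size. By substitutability,
$$e_t\in C_i(S_t)\subseteq C_i(S_{t-1})+e_t.$$
Thus $e_t$ displaces exactly one edge $e_t'$, which is ranked below it. A displaced edge remains rejected from all later sets and from $S'$. The edges $e_t'$ are therefore distinct and form $C_i(S)\setminus C_i(S')$. We obtain a bijection from $C_i(S')$ to $C_i(S)$ that fixes the common edges and sends every other edge to a lower-ranked one.

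By Lemma 2(a) and (6), this applies to $A_i\subseteq B_i$ and to $B_i\subseteq F(A)_i$. It gives bijections $e\mapsto e^-$ from $M_i$ to $C_i(A_i)$, and $e\mapsto e^+$ from $M_i$ to $C_i(F(A)_i)$. Assign to each arc $(i,e)$ with $e\in M$ the type formed by the profile of $i$ and the positions of $e^-,e,e^+$. If $M$ is empty, its cost is zero. Otherwise the resulting family $T$ has $\mu(T)=2\operatorname{cost}(M)$ and $\lambda(T)=g(A)$.

For $e=ij\in M$, Lemma 2(c) shows that $e^-=e$ at $i$ exactly when $e^+=e$ at $j$. So $T$ satisfies (1). Lemma 1 and (6) now give
$$2\operatorname{cost}(M)\le\beta(\Gamma)\,g(A)\le2\beta(\Gamma)\,\mathrm{OPT}.\qquad\square$$

Suppose Γ is closed and contains a profile of length at least three. Then $\beta(\Gamma)=\alpha(\Gamma)$, and Theorem 5 applies already to quotas equal to one. For such classes, quotas and matroid constraints leave the approximation threshold unchanged.

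## 6. Conclusions

For every class Γ of non-negative cost profiles, one minimum cut, one 2-SAT computation and one median give the ratio α(Γ) for the optimal stable roommates problem. If some profile has length at least three and incomplete lists are allowed, a better constant would break the factor two for vertex cover. The same holds for complete lists when Γ is closed under repeating the last entry.

Our lower bound does not cover complete lists for classes without this closure property. For many-to-many markets, we have identified the threshold only for closed classes. It would be interesting to find the analogues of conditions (2) and (3) in both settings.
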